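\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\wh}{\widehat}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf The Exact Threshold for Learning Topics\\ from Documents on a Graph}
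\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topic models for short documents often borrow strength from a graph of similar documents. We determine exactly how much the graph contributes in the basic case of two topics whose weights follow a ferromagnetic Ising prior. The graph is arbitrary, subject to a regularity condition on the prior correlations. There is a sharp phase transition, and the graph enters it through one number, the sum of the squared correlations. Above the threshold, a polynomial-time algorithm detects the topics and recovers the mixture weights better than chance. Below it, no procedure can do either. The result covers one-word documents, vocabularies larger than the whole corpus, and lattices at every temperature above the critical one. It gives the sharp sample size for a symmetric two-state hidden Markov model on a large alphabet, and the sharp threshold for graph-structured PCA. The algorithm's guarantee holds for deterministic parameters and any fixed number of topics.
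\end{abstract}

\section{Introduction}

A corpus of $n$ documents of length $N$, over a vocabulary of $p$ words, is summarized by its matrix of counts $D\in\mathbb{N}^{n\times p}$. A topic model with $K$ topics takes the rows to be independent, with
\begin{equation}\label{eq:model}
D_{i\cdot}\sim\text{Multinomial}(N,M_{i\cdot}),\qquad M=WA .
\end{equation}
The rows of $A\in\R^{K\times p}$ are the topics and the rows of $W\in\R^{n\times K}$ are the mixture weights. All of them are probability vectors.

Often the documents are also the nodes of a known graph $\mathcal G$, and neighbors tend to have similar weights. In tissue imaging, for example, a document is a small region holding a few dozen cells, and the graph records adjacency \citep{chen}. The graph matters most when $N$ is small and $p$ is large, since the counts alone may then be indistinguishable from noise. This raises a basic question: \emph{for a given graph, how much text is needed before the topics can be learned at all, and can an efficient algorithm manage with that amount?}

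The answer is simplest to state in the following case. There are two topics, $A_{1j}=(1+\theta\tau_j)/p$ and $A_{2j}=(1-\theta\tau_j)/p$, where $\tau$ is an unknown balanced vector of signs. Each document is about one topic, and the labels follow a ferromagnetic Ising model on $\mathcal G$ with correlation matrix $C$. We prove that learning is possible, and possible in polynomial time, when
\begin{equation}\label{eq:headline}
p<\theta^4\,nN\,(N_{\rm eff}-1),\qquad N_{\rm eff}=\frac Nn\sum_{i,i'}C_{ii'}^2 ,
\end{equation}
and that it is impossible when the inequality is reversed. Both statements are asymptotic and allow any fixed multiplicative margin. Without a graph, $N_{\rm eff}=N$. At the threshold, the whole effect of the graph is thus to give each document the effective length $N_{\rm eff}$.

\medskip
\noindent\textbf{Prior works.} Spectral estimators for \eqref{eq:model} without a graph are analyzed by \citet{ke} and \citet{klopp}. Our starting point is the paper of \citet{jung}, who add a total variation penalty on the graph to a power iteration. Their assumptions force $p\lesssim KN/\log n$, their initial estimate does not use the graph, and they leave large vocabularies for future work.

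Sharp thresholds of the type found by \citet{ks} are known for random graphs. Independent two-word documents are essentially the edges of a stochastic block model on the vocabulary. Its threshold was predicted by \citet{decelle} and proved by \citet{mns15,mns18} and \citet{massoulie}; see also \citet{blm}. Bipartite and hypergraph versions are treated by \citet{florescu} and \citet{stephan}. The closest sharp result that combines a graph with high-dimensional features is for the contextual block model \citep{deshpande,lu}. There the features are Gaussian, and the graph is drawn at random given the labels and is locally a tree. A spatial graph is fixed in advance and is full of short cycles.

For labels that are dependent along a fixed graph, the results we know do not locate this threshold. \citet{huang} show that order $p$ observations are necessary and sufficient to learn a two-state hidden Markov model on $p$ symbols, with unspecified constants. For Gaussian mixtures with Markov labels, \citet{zhang} and \citet{karagulyan} study minimax rates, and \citet{kaddouri} study cluster recovery. \citet{lee} study efficient root-$n$ estimation with Ising labels.

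\subsection*{Contributions}
\begin{itemize}
\item[a.] We give a polynomial-time power iteration that succeeds as soon as a squared signal eigenvalue exceeds a noise eigenvalue (Theorem~\ref{thm:alg}). The matrices $W$ and $A$ are deterministic, $K$ is any constant, and $N=1$ is allowed. The algorithm builds on the self-avoiding walks of \citet{massoulie} and \citet{mns18}, and on their evaluation by color coding \citep{alon,hopkins}.
\item[b.] We prove a matching lower bound against all procedures for two topics with ferromagnetic weights (Theorems~\ref{thm:main} and~\ref{thm:other}). We use the conditional second moment method, as in \citet{banks} and \citet{perry}. The key step is a bound, with the exact constant, on the overlap of two samples from a ferromagnet on any graph. We derive it from the correlation inequality of \citet{dss}.
\item[c.] We evaluate the threshold on paths and grids. For weights that change along at most $s$ edges, as in \citet{jung}, we reach vocabularies of order $(nN)^2/s$ on every connected graph, and show that this order is optimal on the path (Section~\ref{sec:special}).
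\end{itemize}

\subsection*{Notations}
The corpus has $T=nN$ word positions, called \emph{tokens}. Token $t$ lies in document $i(t)$ and holds the word $x_t\in[p]$. Given $W$ and $A$, the $x_t$ are independent with laws $M_{i(t)\cdot}$. They are obtained from $D$ by listing each document in random order. We write $\Gamma$ for the incidence matrix of $\mathcal G$, $e_j$ for a standard basis vector, and $H\circ H$ for the entrywise square of $H$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{21}$ is the sum of the norms of the rows. We set $\cos(y,y')=\langle y,y'\rangle/(\|y\|\|y'\|)$, with value $0$ if either vector vanishes. Limits are taken along a sequence of models.

\section{The Model and the Estimator}

\subsection{Assumptions}

The first three assumptions define the model in which we locate the threshold. Throughout, $\kappa\ge1$ is a constant.

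\begin{assumption}[Ferromagnetic mixture weights]\label{as:prior}
We have $K=2$ and $W_{i\cdot}=\frac12(1+w_i,1-w_i)$ with $w=F\sigma$. Here $\sigma$ is a vector of $\pm1$ spins on a finite graph, with law proportional to $\exp(\sum_{k\sim l}J_{kl}\sigma_k\sigma_l)$ and $J_{kl}\ge0$. The matrix $F$ is nonnegative with row sums at most one. The prior is \emph{simple} if each row of $F$ has at most one nonzero entry.
\end{assumption}

\begin{remark}
The main example has spins on $\mathcal G$, a constant coupling $J$, and $F=I$. The prior is then proportional to $\exp(-\sqrt2J\|\Gamma W\|_{21})$ on single-topic documents, so it is the Gibbs measure of the penalty used by \citet{jung}. Other choices of $F$, such as local averages, give mixed memberships.
\end{remark}

\begin{assumption}[Topics]\label{as:topics}
We have $A_{1j}=q_j(1+\theta_j\tau_j)$ and $A_{2j}=q_j(1-\theta_j\tau_j)$, where $q$ is a probability vector, $\kappa^{-1}\le pq_j\le\kappa$ and $\kappa^{-1}\le\theta_j\le1$. The vocabulary is divided into strata of even sizes, the smallest of which tends to infinity, and $q_j,\theta_j$ are constant on each stratum. The vector $\tau\in\{\pm1\}^p$ is independent of $\sigma$, and is uniform among those that sum to zero on every stratum.
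\end{assumption}

Let $C=\E ww^\top$, whose entries lie in $[0,1]$. We treat $C$, $q$ and $\theta$ as known, and $w$ and $\tau$ as unknown. Pass to tokens by setting $\bw_t=w_{i(t)}$ and $\bC=\E\bw\bw^\top$, and let $\bC^\circ$ be $\bC$ with its diagonal set to zero. Define
\[
B=\|\bC^\circ\|_F^2=N^2\|C\|_F^2-N\sum_iC_{ii}^2,\qquad B^+=\|\bC\|_F^2=N^2\|C\|_F^2,\qquad \chi=\max_t\sum_{t'}\bC_{tt'},
\]
and
\begin{equation}\label{eq:snr}
\Theta=\sum_jq_j^2\theta_j^4,\qquad \SNR=B\,\Theta .
\end{equation}

\begin{assumption}[Regularity]\label{as:reg}
We have $\chi/T\to0$ and $0<T\chi\le\kappa B$.
\end{assumption}

\begin{remark}
The first condition says that the corpus contains many nearly independent patches. The second says that the row sums of $\bC$ are comparable to the average row sum of $\bC^\circ\circ\bC^\circ$. Both hold on any graph if $n\to\infty$, $F=I$, $N\ge2$ and $C$ has bounded row sums. They also allow diverging correlation lengths, as on the path in Section~\ref{sec:special}. They do not cover critical or ordered lattice priors.
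\end{remark}

Let $\P$ be the law of the corpus, and let $\Q$ be the one-topic model in which all words are drawn independently from $q$. A test \emph{detects} the topics if its error probabilities under $\P$ and $\Q$ both tend to zero. An estimator $\wh y$ \emph{weakly recovers} $y$ if $\liminf\E\cos^2(\wh y,y)>0$. The square accounts for the exchange of the two topics.

\subsection{Estimation procedure}

The algorithm does not rely on the prior. It takes a feature matrix $\Phi\in\R^{T\times p}$ and a filter $H\in\R^{T\times T}$ that says which tokens are close on the graph. For a topic model, the rows of $\Phi$ are
\begin{equation}\label{eq:features}
\phi_t=\diag\big(\sqrt{\omega_j/q_j}\big)\,(e_{x_t}-q),
\end{equation}
where $q$ is a reference distribution and $\omega\ge0$ is a unit vector of word weights. We use only the following properties.

\begin{assumption}[Features and filter]\label{as:features}
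Put $\beta=p^{-1/2}$. The rows $\phi_t$ are independent, with means $\bar\phi_t$ and covariances $\Sigma_t\preceq\diag(V_t)$, where $\|\bar\phi_t\|^2\le\kappa\beta$ and $0\le V_{tj}\le\kappa\beta$. The matrices $\bar\Phi$ and $V$, with rows $\bar\phi_t$ and $V_t$, have rank at most $K$. The filter $H$ is symmetric and entrywise nonnegative, with zero diagonal and $\|H\|_F=1$.
\end{assumption}

For fixed $W$ and $A$, the features \eqref{eq:features} satisfy this with $V_{tj}=\omega_jM_{i(t)j}/q_j$, provided that $\omega_j\lesssim\beta$ and $A_{kj}\lesssim q_j$. Let $\alpha$ be the largest row sum of $H$, and let $\gamma=\max(\alpha,\beta)$.

A graph-smoothed power iteration would multiply repeatedly by $\Phi^\top H\Phi$. This reuses each token, and when counts are sparse the resulting bias can hide the signal. Using a fresh fold of tokens at each step removes the bias, but leaves little data for each step. Algorithm~\ref{alg} makes up for that loss by averaging over all orders in which the folds can be used.

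\begin{algorithm}[ht]
\caption{Fold-averaged power iteration}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} features $\Phi$, filter $H$, margin $\varepsilon\in(0,1]$.
\State Put $\eta=(1+\varepsilon)^{1/8}$. Let $\ell$ be the least positive even integer with $\eta^{-4\ell}\le\gamma^3$. Put $m=2\ell$ and $L=\lceil m\eta/(\eta-1)\rceil$.
\State Assign the tokens independently and uniformly to $L$ folds. Let $\Phi_c$ be $L\Phi$ with the rows outside fold $c$ set to zero.
\State Averaging over all sequences $c_1,\dots,c_m$ of distinct folds, compute
\begin{align*}
Y_A&=\avg\ (\Phi_{c_1}^\top H\Phi_{c_2})(\Phi_{c_3}^\top H\Phi_{c_4})\cdots(\Phi_{c_{m-1}}^\top H\Phi_{c_m}),\\
Y_W&=\avg\ H(\Phi_{c_1}\Phi_{c_2}^\top)H(\Phi_{c_3}\Phi_{c_4}^\top)\cdots H(\Phi_{c_{m-1}}\Phi_{c_m}^\top)H .
\end{align*}
\State \textbf{Output:} reject the one-topic model if $\tr Y_A>\eta^{3\ell}$. Return $\wh u=Y_Wg$ and $\wh v=Y_Ag'$, for fresh standard Gaussian vectors $g,g'$.
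\end{algorithmic}
\end{algorithm}

The averages are computed by dynamic programming. For each set of folds, store the sum of the partial products over its orderings, and obtain that sum by splitting on the last fold. Since $L=O(\varepsilon^{-2}\log p)$, there are $p^{O(1/\varepsilon^2)}$ sets. The running time is therefore polynomial in $T$ and $p$ for fixed $\varepsilon$.

\section{Theoretical results}

We first give the guarantee for Algorithm~\ref{alg}, and then show that no procedure has a lower threshold.

\subsection{Recovering the singular vectors}

Define the signal and noise matrices, and their sizes, by
\[
\Psi=\bar\Phi^\top H\bar\Phi,\qquad \mathcal N=V^\top(H\circ H)V,\qquad \lambda=\|\Psi\|,\qquad \nu=\max(1,\|\mathcal N\|).
\]
Let $v$ be a unit eigenvector of $\Psi$ with eigenvalue $\pm\lambda$, and let $u=\bar\Phi v$.

\begin{theorem}\label{thm:alg}
Fix $\varepsilon$, $\kappa$ and $K$. Let Assumption~\ref{as:features} hold, and let $\gamma\to0$.
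\begin{itemize}
\item[(a)] If $\bar\Phi=0$ and $\nu=1$, then Algorithm~\ref{alg} rejects with probability $o(1)$.
\item[(b)] If $\lambda^2\ge(1+\varepsilon)\nu$ and $T\alpha\beta\le\kappa\lambda$, then it rejects with probability $1-o(1)$, and for small $\gamma$,
\[
\E\cos^2(\wh u,u)\ge\frac{\alpha^2}{C_0\gamma^2},\qquad \E\cos^2(\wh v,v)\ge\frac{\beta^2}{C_0\gamma^2}.
\]
\end{itemize}
The constant $C_0$ and the rates of convergence in $\gamma$ depend only on $\varepsilon,\kappa,K$.
\end{theorem}

The proof is in Appendix~\ref{app:alg}.

\begin{remark}
For the features \eqref{eq:features}, the model $\Q$ has $\bar\Phi=0$ and $\mathcal N=\omega\omega^\top$, so part (a) applies to it. In part (b), $u_t$ is a fixed linear combination of the weights $W_{i(t)\cdot}$, and $u$ is orthogonal to constants when $q$ is the average row of $M$. The bound $\lambda\le\kappa T\alpha\beta$ always holds. The condition $T\alpha\beta\le\kappa\lambda$ asks that the signal retained by the filter be of this order.
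\end{remark}

\subsection{The threshold for $W$ and $A$}

Our main result is that the transition occurs at $\SNR=1$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:prior} to~\ref{as:reg} hold, and suppose that $\SNR$ has a finite limit.
\begin{itemize}
\item[(a)] Suppose that $\lim\SNR>1$. Then a polynomial-time algorithm detects the topics and weakly recovers $w$. If $p=O(nN)$, it also weakly recovers $A_{1\cdot}-A_{2\cdot}$.
\item[(b)] Suppose that $\lim\SNR<1$, and that either the prior is simple or $\chi\to\infty$. Then $\P$ is contiguous to $\Q$, so no test detects the topics. Moreover, for $y=w$ and for $y=A_{1\cdot}-A_{2\cdot}$, every estimator $\wh y$ satisfies $\E\cos^2(\wh y,y)\to0$.
\end{itemize}
\end{theorem}

With $F=I$ and one stratum, the condition $\SNR>1$ is \eqref{eq:headline}. Part (a) uses Algorithm~\ref{alg} with $H=\bC^\circ/\sqrt B$, so the prior correlation is an optimal filter. When $p\gg nN$, almost all words of the vocabulary never occur, yet $w$ can still be weakly recovered.

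\begin{remark}
The reason that only $\|C\|_F$ matters is the following inequality, proved in Appendix~\ref{app:overlap}. If $w,w'$ are independent draws from any prior in Assumption~\ref{as:prior}, then
\begin{equation}\label{eq:quenched}
\E_w\log\E_{w'}e^{\rho\langle w,w'\rangle}\le\tfrac12\rho^2\|C\|_F^2\qquad\text{for all }\rho\in\R .
\end{equation}
A centered Gaussian vector with covariance $C$ gives equality. No tree structure or decay of correlations is needed for \eqref{eq:quenched}.
\end{remark}

In two other standard models, the side condition in part (b) can be dropped.

\begin{theorem}\label{thm:other}
Replace $B$ by $B^+$ in \eqref{eq:snr} and in Assumption~\ref{as:reg}. Then Theorem~\ref{thm:main} holds for every prior in Assumption~\ref{as:prior}, simple or not, in each of the following models.
\begin{itemize}
\item[(i)] The document lengths are independent Poisson variables with mean $N$, under both $\P$ and $\Q$.
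\item[(ii)] We observe $X=\theta\,w\tau^\top/\sqrt p+Z$, where $Z$ has independent standard Gaussian entries and $\theta>0$ is fixed. Here $N=1$, $\Theta=\theta^4/p$, the law $\Q$ is that of $Z$, and $\tau$ replaces $A_{1\cdot}-A_{2\cdot}$.
\end{itemize}
\end{theorem}

Model (ii) is PCA with a graph-structured singular vector. Its threshold is $\theta^4\|C\|_F^2=p$. For $C=I$, this is the familiar spectral threshold of the kind discovered by \citet{bbp}. Theorems~\ref{thm:main} and~\ref{thm:other} are proved in Appendix~\ref{app:threshold}.

\subsection{Thresholds for special graph structures}\label{sec:special}

In the first three examples we take $F=I$, a constant coupling $J$, and one stratum.

\paragraph{The empty graph.} For $N\ge2$, the threshold is $p=\theta^4nN(N-1)$. For $N=2$, this is the block model threshold with average degree $2n/p$ and edge correlation $\theta^2$.

\paragraph{Paths.} The labels form a Markov chain, and $C_{ii'}=r^{|i-i'|}$ with $r=\tanh J$. Suppose that $r$ is bounded away from zero and $n(1-r)\to\infty$. Then $\chi\le N(1+r)/(1-r)$, Assumption~\ref{as:reg} holds, and the threshold is
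\begin{equation}\label{eq:path}
p=\theta^4nN\Big(N\,\frac{1+r^2}{1-r^2}-1\Big).
\end{equation}
For $N=1$ this is a hidden Markov model. With the switching probability $1/4$ considered by \citet{huang}, the critical sequence length is $n=3p/(2\theta^4)$.

\paragraph{Grids.} Let $\mathcal G$ be a growing cube in $\mathbb Z^d$ with $d\ge2$, and fix any $J>0$ below the critical coupling. The row sums of $C$ are bounded \citep{abf}, and $C_{ii'}\ge\tanh J$ for neighbors. So Assumption~\ref{as:reg} holds for all $N\ge1$. The threshold is \eqref{eq:headline}, with $N_{\rm eff}/N\to\sum_{x\in\mathbb Z^d}(\E\sigma_0\sigma_x)^2$. This sum is known in statistical physics as the bubble diagram.

\paragraph{Piecewise constant weights.} We finally return to deterministic weights with few changes along the graph.

\begin{corollary}\label{cor}
Fix $K\ge2$ and $\kappa\ge2$. Let $\mathcal G$ be connected and let $s\to\infty$. For a known positive probability vector $q$, consider all $(W,A)$ such that $\Gamma W$ has at most $s$ nonzero rows, $A_{kj}\le\kappa q_j$, and
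\[
\|(M-\one q^\top)\diag(q)^{-1/2}\|^2\ge n/\kappa .
\]
There is a constant $C_1$ such that, if $s\le p\le(nN)^2/(C_1s)$, then Algorithm~\ref{alg} with a filter built from $\mathcal G$ and $s$ detects the topics and weakly recovers $u$, uniformly over this class. If $\mathcal G$ is a path, $q$ is uniform, $s=o(n)$, and $p\ge2(nN)^2/s$ is even, then no procedure does either.
\end{corollary}

\section{Conclusion}

For two topics with ferromagnetic weights, the value of a document graph is measured by the sum of the squared correlations that it induces. The resulting threshold is the same for polynomial-time algorithms and for unrestricted ones.

The exact lower bound is limited to two symmetric topics. We do not expect it to hold for many topics, since its analogue fails in the block model with many communities \citep{abbe}. We assume that the background frequencies $q$ are known, and the exponent in our running time grows as $\SNR$ approaches one. Removing these two restrictions, treating critical lattice priors, and finding the best accuracy above the threshold remain open.

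\appendix

\section{Analysis of the fold-averaged power iteration}\label{app:alg}

In this appendix, constants depend only on $\varepsilon,\kappa,K$, and $C_0$ may change from line to line. We have $m\to\infty$, $L=O(\log(1/\gamma))$ and $L/(L-m)\le\eta$. Also $\|H\|\le\alpha$, and $1=\|H\|_F^2\le T\alpha^2$ gives $T\ge\gamma^{-2}$. Under the conditions of Theorem~\ref{thm:alg}(b), $\lambda\ge\eta^4\sqrt\nu$. Define $\bar\Phi_c$ from $\bar\Phi$ as $\Phi_c$ is defined from $\Phi$, and put $\bar\Phi_0=\bar\Phi$.

\begin{lemma}[The folds are representative]\label{lem:folds}
Under the conditions of Theorem~\ref{thm:alg}(b), with probability $1-o(1)$,
\[
\|\bar\Phi_c^\top H\bar\Phi_{c'}-\Psi\|\le\lambda/m^2\qquad\text{for all distinct }c,c'\in\{0,\dots,L\}.
\]
On this event, every product of $d\le m$ such matrices is within $o(\lambda^d)$ of $\Psi^d$ and has norm at most $2\lambda^d$.
\end{lemma}

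\begin{proof}
Since $H$ has zero diagonal, the matrix has mean $\Psi$ over the folds. Moving one token to another fold changes it by at most $2L^2\alpha\kappa\beta\le2\kappa^2L^2\lambda/T$ in Frobenius norm. By the Efron--Stein inequality, its mean squared Frobenius deviation is $O(L^4\lambda^2/T)$. Markov's inequality and a union bound give failure probability $O(L^6m^4/T)=o(1)$. The error of a product is at most $((1+m^{-2})^d-1)\lambda^d$.
\end{proof}

From now on we condition on the folds.

\begin{proposition}[Second moments]\label{prop:moments}
Under the conditions of Theorem~\ref{thm:alg}(a), $\E(\tr Y_A)^2=O(m\eta^{2m})$. Under those of Theorem~\ref{thm:alg}(b), on the event of Lemma~\ref{lem:folds},
\[
\Var(\tr Y_A)=o(\lambda^m),\qquad \E\|Y_W\|_F^2=O(\gamma^2\lambda^m),\qquad \E\|\beta Y_A\|_F^2=O(\gamma^2\lambda^m).
\]
\end{proposition}

\begin{proof}
Let $Y$ be one of $\tr Y_A$, $Y_W$ and $\beta Y_A$. We describe its expansion by a diagram with $m$ vertices called \emph{slots}. Slot $a$ carries a token $t_a$, a word $j_a$, and the factor $(\Phi_{c_a})_{t_aj_a}$. Each slot has one \emph{token edge}, with factor $H_{t_at_{a'}}$, and one \emph{word edge}, with factor $\one\{j_a=j_{a'}\}$. For $\tr Y_A$ the diagram is a cycle. In the other two cases it is a path with two extra end vertices, the \emph{outputs}, which carry the row and column indices. For $Y_W$, each output has only a token and a token edge. For $\beta Y_A$, each output has only a word, a word edge, and the factor $\sqrt\beta$.

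Write $\Phi=\bar\Phi+\tilde\Phi$ and expand $Y=\sum_{S\subseteq[m]}Y_S$, where $Y_S$ uses $\tilde\Phi$ at the slots in $S$ and $\bar\Phi$ elsewhere. Different slots use different folds, so $\E Y=Y_\emptyset$. Fix $S$, taken nonempty in the case of the trace. Put $k=|S|$, and let $\bar S$ be $S$ together with the outputs. The connected components of $\bar S$ are \emph{runs} and those of its complement are \emph{gaps}. Let $r$ be the number of runs; there are at most $r$ gaps. An edge between a run and a gap is \emph{loose}. Let $e\le2r$ be the number of loose token edges.

\paragraph{Step 1: Summing over the gaps.}
Fix the tokens $\mathbf t$ on $\bar S$. Sum over the tokens and words in the gaps, and average over $c_1,\dots,c_m$. The coefficient of $\prod_{a\in S}\tilde\Phi_{t_aj_a}$ is then the product of the edge and output factors inside $\bar S$, times an entry of a tensor $G_{\mathbf t}$. This tensor has one index for each loose word edge. It vanishes unless the tokens on $S$ lie in distinct folds. We claim that $G_{\mathbf t}$ is a linear combination of tensor products of unit vectors, whose coefficients have absolute sum at most
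\begin{equation}\label{eq:gaps}
C_0^r\,\eta^k\lambda^{(m-k)/2}(\alpha/T)^{e/2}.
\end{equation}

To see this, first fix $c_1,\dots,c_m$. Consider a gap with $d$ slots and $e'\in\{0,1,2\}$ loose token edges. It contributes a product of $(d-e')/2$ matrices from Lemma~\ref{lem:folds}. On each side that has a loose token edge, this product is applied to a vector $\bar\Phi_{c_a}^\top He_t$, where $a$ is the gap slot on that edge and $t$ is the token at its other end. The product has norm at most $2\lambda^{(d-e')/2}$. If $e'=0$, it has rank at most $K$, and we expand it by its singular value decomposition. Next,
\[
\|\bar\Phi_{c_a}^\top He_t\|\le\sqrt{\kappa\beta}\,\sum_{t'}H_{tt'}\,L\,\one\{t'\text{ lies in fold }c_a\}.
\]
Each slot $a\in S$ also contributes $L\,\one\{t_a\text{ lies in fold }c_a\}$. These indicators concern $k+e$ different slots. A uniform sequence of distinct folds takes prescribed values at those slots with probability at most $(L-m)^{-(k+e)}$. So after averaging, the coefficients have absolute sum at most
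\[
(2K)^r\lambda^{(m-k-e)/2}\,\eta^{k+e}(\alpha\sqrt{\kappa\beta})^e .
\]
Since $\alpha\sqrt{\kappa\beta}\le\kappa\sqrt{\lambda\alpha/T}$, this proves \eqref{eq:gaps}. For $S=[m]$ the bound is just $\eta^m$, and it needs no condition on $\lambda$ or on the folds.

\paragraph{Step 2: Pairing two copies.}
The rows of $\tilde\Phi$ are independent and centered, and the tokens on $S$ are distinct. A term of $\E\|Y_S\|_F^2$ therefore vanishes unless the two copies use the same set of tokens on $S$. Hence
\[
\E\|Y_S\|_F^2=\sum_\pi\val(\pi),
\]
where $\pi$ ranges over the permutations of $\bar S$ that fix the outputs. The term $\val(\pi)$ is obtained by gluing vertex $a$ of the first copy to vertex $\pi(a)$ of the second. A glued slot has one token $t$, two words $j,j'$, and the factor $(\Sigma_t)_{jj'}$. A glued output of $\beta Y_A$ acts in the same way, with $\beta I$ in place of $\Sigma_t$.

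Call an edge inside $\bar S$ \emph{doubled} if it occurs, with the same type, in both copies. The components of $\bar S$ under doubled edges are \emph{segments}. Let $b\ge r$ be their number. Set aside for now the case in which the whole cycle is doubled. Then every segment is a path.

Each slot has a token side and a word side, and each output has just one side. A side is \emph{open} if its edge is not doubled. There are $2b$ open sides for the trace and $2b-2$ in the other cases. An open side meets exactly one edge from each copy. So the open sides of each type form disjoint cycles of even length at least four, and paths that end in two loose edges.

\paragraph{Step 3: The value of a pairing.}
Fix the tokens, expand both tensors as in Step 1, and sum over the words. The sum factorizes, with the following factors.
\begin{itemize}
\item A doubled word edge between slots gives $0\le\tr(\Sigma_t\Sigma_{t'})\le\langle V_t,V_{t'}\rangle$. One at an output gives $\beta\tr\Sigma_t\le\kappa$.
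\item A path through $d$ open word sides gives a product of $d$ covariances between two unit vectors. Its absolute value is at most $(\kappa\beta)^d$.
\item A cycle through $d$ open word sides gives the trace of such a product. Its absolute value is at most $p(\kappa\beta)^d=\kappa^d\beta^{d-2}$.
\end{itemize}
After these bounds and \eqref{eq:gaps} are applied, all factors are nonnegative. We may therefore sum over all tokens, distinct or not.
\begin{itemize}
\item In each segment, take the longest subpath of slots that begins and ends with a word edge, if there is one. Suppose that it has $d$ token edges. Its $2d$ interior tokens occur in no other factor, and summing over them gives $V_t^\top\mathcal N^dV_{t'}\le\kappa^2\nu^d$. The exponents $d$ total at most $k/2$.
\item Every remaining doubled token edge gives $\|H\|_F^2=1$.
\item There are $e$ paths of open token sides, and the square of \eqref{eq:gaps} supplies a factor $\alpha/T$ for each. A path through $d$ sides gives $(\alpha/T)\one^\top H^{d-1}\one\le\alpha^d$.
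\item A cycle through $d$ open token sides gives $\tr H^d\le\alpha^{d-2}$.
\end{itemize}
Since $d-2\ge d/2$ for $d\ge4$, we conclude that
\begin{equation}\label{eq:val}
|\val(\pi)|\le C_0^b\,\eta^{2k}\nu^{k/2}\lambda^{m-k}\,\gamma^{x},
\end{equation}
where $x$ is the number of open sides on paths plus half the number on cycles.

For the trace, $x\ge b$. In the other cases, $x\ge b-1$. If also $S\ne[m]$, each copy has at least two loose edges, so there are at least two paths, and $x\ge2+(2b-4)/2=b$. Under the conditions of part (b), $\eta^{2k}\nu^{k/2}\lambda^{m-k}\le\eta^{-2k}\lambda^m$.

\paragraph{Step 4: Counting.}
A permutation is determined by the first vertex of each segment and by the image of that vertex, because a vertex has at most one edge of each type. So at most $(m+2)^{2b}$ permutations have $b$ segments. Likewise, at most $(m+2)^{2r}$ sets $S$ have $r$ runs. Put $\delta=C_0(m+2)^2\gamma$, which is $\gamma$ up to logarithmic factors. For $S\ne[m]$ with $r$ runs, \eqref{eq:val} gives
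\begin{equation}\label{eq:runs}
\E\|Y_S\|_F^2\le\lambda^m\sum_{b\ge r}\delta^b\le2\lambda^m\delta^r .
\end{equation}
We add the terms $Y_S$ by the triangle inequality in $L^2$.

\emph{The trace.} By \eqref{eq:runs}, the sets $S\ne\emptyset,[m]$ have total $L^2$ norm at most
\[
\sqrt2\,\lambda^\ell\sum_{r\ge1}(m+2)^{2r}\delta^{r/2}=o(\lambda^\ell).
\]
For $S=[m]$ we must add the permutations that double the whole cycle. There are at most $m$ of them, and each has value at most $\eta^{2m}\tr\mathcal N^\ell\le K\eta^{2m}\nu^\ell$. Hence
\[
\E Y_{[m]}^2\le(mK+2\delta)\,\eta^{2m}\nu^\ell .
\]
In part (b) this is $o(\lambda^m)$. In part (a) all other terms vanish and $\nu=1$, which gives the first claim.

\emph{The two matrices.} For $S=[m]$, the choice $\eta^{-2m}\le\gamma^3$ gives $\E\|Y_S\|_F^2\le2\delta\gamma^{-1}\eta^{-2m}\lambda^m=o(\gamma^2\lambda^m)$. Every other set has $r\ge2$. By \eqref{eq:runs}, those with $r\ge3$ have total $L^2$ norm $o(\gamma\lambda^\ell)$. If $r=2$, then $S$ consists of the first $k_1$ and the last $k_2$ slots. In that case $b=2$ forces $\pi$ to be the identity, since both segments contain an output. Thus
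\[
\E\|Y_S\|_F^2\le\eta^{-2(k_1+k_2)}\lambda^m(C_0^2\gamma^2+2\delta^3).
\]
The square roots of these bounds sum to $O(\gamma\lambda^\ell)$ over $k_1,k_2\ge0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:alg}}
In part (a), Chebyshev's inequality bounds the rejection probability by $O(m\eta^{4\ell}/\eta^{6\ell})=o(1)$.

For part (b), work on the event of Lemma~\ref{lem:folds}. Each product in $\E Y_A$ differs from $\Psi^\ell$ by a matrix of rank at most $2K$ and norm $o(\lambda^\ell)$. Since $\ell$ is even, $\E\tr Y_A\ge(1-o(1))\lambda^\ell$. The standard deviation is $o(\lambda^\ell)$ and $\lambda\ge\eta^4$, so the test rejects with probability $1-o(1)$.

Now let $y$ be a fixed unit vector, $Y$ a random matrix, and $g$ an independent standard Gaussian vector. Then $\E|\langle Yg,y\rangle|=\sqrt{2/\pi}\,\E\|Y^\top y\|\ge\sqrt{2/\pi}\,|y^\top(\E Y)y|$. By Cauchy--Schwarz,
\[
\E\cos^2(Yg,y)\ge\frac2\pi\,\frac{(y^\top(\E Y)y)^2}{\E\|Y\|_F^2}.
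\]
Lemma~\ref{lem:folds} gives $v^\top(\E Y_A)v=(1+o(1))\lambda^\ell$. Using $\bar\Phi_0$ at both ends, it also gives $|u^\top(\E Y_W)u|=(1+o(1))\lambda^{\ell+1}$. Finally, $\|u\|^2\le\kappa T\beta\le\kappa^2\lambda/\alpha$. Taking $y=v$ and $y=u/\|u\|$, and applying Proposition~\ref{prop:moments}, proves both bounds. \qed

\section{Analysis of the overlap of two ferromagnetic samples}\label{app:overlap}

Let $\bw'$ be an independent copy of $\bw$, and define
\[
\Lambda_\rho(\bw)=\E_{\bw'}\prod_t(1+\rho\,\bw_t\bw_t')\quad(|\rho|\le1),\qquad
\Lambda^+_\rho(\bw)=\E_{\bw'}e^{\rho\langle\bw,\bw'\rangle}\quad(\rho\in\R).
\]
Both are even in $\rho$, and $0\le\Lambda_\rho\le\Lambda_\rho^+$. We treat two cases together. In the \emph{general case}, $(\Lambda^*,\bC^*,B^*)=(\Lambda^+,\bC,B^+)$. In the \emph{simple case}, the prior is simple and $(\Lambda^*,\bC^*,B^*)=(\Lambda,\bC^\circ,B)$.

\begin{lemma}\label{lem:derivative}
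Let Assumption~\ref{as:prior} hold. Let $\rho\ge0$, with $\rho<1$ in the simple case. There is a function $U_\rho$ of $\sigma$, continuous in $\rho$, such that $\partial_\rho\log\Lambda^*_\rho(\bw)\le U_\rho$ and
\[
\E U_\rho\le\rho B^*,\qquad |U_\rho|\le\rho T\chi,\qquad \Var U_\rho\le4\rho^2T\chi^3 .
\]
\end{lemma}

\begin{proof}
We construct odd functions $\psi_t$ with two properties:
\begin{itemize}
\item[(P1)] $\partial_\rho\log\Lambda_\rho^*(\bw)\le U_\rho:=\sum_t\bw_t\psi_t(\rho\bw)$;
\item[(P2)] both $\psi_t(\rho\bw)$ and $\rho(\bC^*\bw)_t-\psi_t(\rho\bw)$ are nondecreasing in $\sigma$.
\end{itemize}

In the general case, take $\psi_t(y)=\partial_t\log\E e^{\langle y,\bw'\rangle}$. Then (P1) is an equality. The derivative $\partial_{t'}\psi_t$ is the covariance of $\bw_t'$ and $\bw'_{t'}$ under an external field. Since $F\ge0$, Lemma~\ref{lem:dss} shows that it lies in $[0,\bC_{tt'}]$. This gives (P2).

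In the simple case, write $\bw_t=f_t\sigma_{k(t)}$ with $f_t\in[0,1]$. Attach a new spin $z_t$ to the vertex $k(t)$, with coupling $\artanh f_t$. The enlarged system is a ferromagnet; when $f_t=1$, the inequalities below follow by taking a limit. The law of $\sigma$ is unchanged, and given $\sigma$ the $z_t$ are independent with means $\bw_t$. Hence $\E z_tz_{t'}=\bC_{tt'}$ for $t\ne t'$, and $\Lambda_\rho(\bw)$ is the value at $y=\rho\bw$ of $y\mapsto\E\prod_t(1+y_tz_t)$. Put
\[
\psi_t(y)=\frac{\E\,z_t\prod_{t'\ne t}(1+y_{t'}z_{t'})}{\E\prod_{t'\ne t}(1+y_{t'}z_{t'})}.
\]
This is the mean of $z_t$ under the external fields $\artanh y_{t'}$, $t'\ne t$. Differentiating gives
\[
\partial_\rho\log\Lambda_\rho(\bw)=\sum_t\frac{\bw_t\psi_t(\rho\bw)}{1+\rho\,\bw_t\psi_t(\rho\bw)}\le\sum_t\bw_t\psi_t(\rho\bw),
\]
which is (P1). Raising $\sigma_k$ from $-1$ to $1$ changes $y_{t'}$ from $-\rho f_{t'}$ to $\rho f_{t'}$ for each $t'$ with $k(t')=k$. Make these changes one at a time. By \eqref{eq:dss}, each one increases $\psi_t$ by an amount in $[0,2\rho f_{t'}\bC^\circ_{tt'}]$. The upper end is exactly the increase of $(\bC^\circ y)_t$. This gives (P2).

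We now use (P2) three times. First, $\bw_t$ is centered and nondecreasing, so the FKG inequality gives $\E\,\bw_t\psi_t(\rho\bw)\le\rho\,\E\,\bw_t(\bC^*\bw)_t$. Summing over $t$ yields $\E U_\rho\le\rho B^*$.

Second, $\psi_t(\rho\bw)$ is largest at $\sigma=\one$. There the odd nondecreasing function $\rho(\bC^*\bw)_t-\psi_t(\rho\bw)$ is nonnegative. Hence $|\psi_t(\rho\bw)|\le\rho\chi$ and $|U_\rho|\le\rho T\chi$.

Third, suppose that raising one spin increases $\bw$ by the vector $\Delta\ge0$. Then $\bw_t\psi_t(\rho\bw)$ changes by at most $\rho\chi\Delta_t+\rho(\bC\Delta)_t$. So $U_\rho$ changes by at most $2\rho\chi\sum_t\Delta_t$, and Lemma~\ref{lem:variance} gives the variance bound.
\end{proof}

Integrating in the general case with $N=1$ proves \eqref{eq:quenched}. For every $N$, integration also gives the sure bound
\begin{equation}\label{eq:crude}
\log\Lambda^+_\rho(\bw)\le\rho^2T\chi/2 .
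\end{equation}

\begin{proposition}[Uniform overlap bound]\label{prop:overlap}
In either case, suppose that $0<T\chi\le\kappa B^*$ and $\chi/T\to0$. Fix $\delta>0$. With probability $1-o(1)$,
\begin{equation}\label{eq:good}
\Lambda_\rho^*(\bw)\le\exp\big(\kappa/2+(1+\delta)\rho^2B^*/2\big)\qquad\text{for all }\rho\text{ in its domain}.
\end{equation}
\end{proposition}

\begin{proof}
By symmetry and continuity it suffices to treat the values of $\rho$ in Lemma~\ref{lem:derivative}. Put $G(\rho)=\int_0^\rho U_{\rho'}\,d\rho'\ge\log\Lambda^*_\rho(\bw)$. If $\rho^2\le1/B^*$, then $G(\rho)\le\kappa/2$. If $\rho\ge2T/B^*$, then $\log\Lambda_\rho^*\le\rho T\le\rho^2B^*/2$.

The endpoints of the remaining interval have ratio at most $2\sqrt{\kappa T/\chi}$. It therefore contains $O(\log(T/\chi))$ points of the grid $\rho_l^2=(1+\delta/(2\kappa))^l/B^*$, $l\ge0$. By Lemma~\ref{lem:derivative} and Minkowski's inequality,
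\[
\E G(\rho)\le\rho^2B^*/2,\qquad \Var G(\rho)\le\rho^4T\chi^3\le\kappa^2(\rho^2B^*)^2\,\chi/T .
\]
So $G(\rho_l)\le(1+\delta/2)\rho_l^2B^*/2$ at all these grid points, except with probability $O((\chi/T)\log(T/\chi))=o(1)$. For $\rho_l\le\rho\le\rho_{l+1}$, the bound on $|U_\rho|$ gives
\[
G(\rho)\le G(\rho_l)+\kappa B^*(\rho^2-\rho_l^2)/2\le(1+\delta)\rho^2B^*/2 .\qedhere
\]
\end{proof}

\section{Analysis of the threshold}\label{app:threshold}

\subsection*{Proof of Theorem~\ref{thm:main}(a)}
Use the features \eqref{eq:features} with $\omega_j=q_j\theta_j^2/\sqrt\Theta$, the filter $H=\bC^\circ/\sqrt B$, and a margin with $1+\varepsilon<\lim\SNR$. We apply Theorem~\ref{thm:alg} conditionally on $(w,\tau)$, with a larger value of $\kappa$. Since $\Theta\asymp1/p$, we have $\omega_j\asymp\beta$ and $B\asymp p$, and Assumption~\ref{as:features} holds.

\paragraph{The signal.} We have $\bar\Phi=\bw\mu^\top$, where $\mu_j=\Theta^{-1/4}q_j\theta_j^2\tau_j$ and $\|\mu\|^2=\sqrt\Theta$. By Lemma~\ref{lem:variance},
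\[
\lambda=|\bw^\top\bC^\circ\bw|\sqrt{\Theta/B}=(1+o_\P(1))\sqrt{\SNR}.
\]

\paragraph{The noise.} We have $V=\one\omega^\top+\bw\xi^\top$ with $\xi_j=\omega_j\theta_j\tau_j$. Here $\|\xi\|\le1$, and $\xi\perp\omega$ because $\tau$ is balanced on strata. Hence
\[
\mathcal N=\omega\omega^\top+a(\omega\xi^\top+\xi\omega^\top)+a'\xi\xi^\top,\qquad a=\one^\top(H\circ H)\bw,\quad |a'|\le1,
\]
and $\nu\le1+|a|$. The row sums of $H\circ H$ are at most $\chi/B\le\kappa/T$, so $\E a^2\le\kappa^2\chi/T\to0$. Thus $\lambda^2\ge(1+\varepsilon)\nu$ with probability $1-o(1)$.

\paragraph{The scales.} We have $\alpha\le\chi/\sqrt B\le\sqrt{\kappa\chi/T}\to0$ and $T\alpha\beta\le\kappa\sqrt{B/p}=O(1)$. Combining $B\le T\chi^2$ with Assumption~\ref{as:reg} gives $\chi\ge1/\kappa$, and hence $p\asymp B\gtrsim T$. Therefore $\beta\lesssim T^{-1/2}\le\alpha$, so $\gamma\asymp\alpha\to0$.

Theorem~\ref{thm:alg} now gives detection, and weak recovery of $u\propto\bw$. Averaging $\wh u$ within documents is an orthogonal projection that fixes $\bw$. It cannot decrease the squared cosine, so it weakly recovers $w$.

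If $p=O(T)$, then $\chi\le\kappa B/T$ is bounded, so $\alpha\lesssim\beta$ and $\wh v$ weakly recovers $\mu$. Since $\mu\propto\diag(\theta_j)(A_{1\cdot}-A_{2\cdot})$ and $\kappa^{-1}\le\theta_j\le1$, the vector $\diag(\theta_j)\wh v$ weakly recovers $A_{1\cdot}-A_{2\cdot}$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}(b)}
Use the simple case of Appendix~\ref{app:overlap} if the prior is simple, and the general case otherwise. In the latter case $\chi\to\infty$, so $B^+-B\le T\le\kappa B/\chi=o(B)$. In both cases, we can fix $\delta>0$ with $(1+2\delta)\lim B^*\Theta<1$. Let $\mathcal A$ be the event \eqref{eq:good}, which depends only on $\bw$.

Given $(w,\tau)$, the likelihood ratio of the tokens with respect to $\Q$ is $\mathcal L_{w,\tau}=\prod_t(1+\bw_t\theta_{x_t}\tau_{x_t})$. Let $(w',\tau')$ be an independent copy. Since $\sum_jq_j\theta_j\tau_j=0$,
\begin{equation}\label{eq:kernel}
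\Pi:=\E_\Q[\mathcal L_{w,\tau}\mathcal L_{w',\tau'}]=\prod_t(1+\rho\,\bw_t\bw'_t),\qquad \rho=\sum_jq_j\theta_j^2\tau_j\tau_j' .
\end{equation}
The variable $\rho$ is independent of $(w,w')$. By Lemma~\ref{lem:topics}, it is sub-Gaussian with variance proxy $(1+o(1))\Theta$, and so
\begin{equation}\label{eq:integrable}
\E\exp\big((1+2\delta)\rho^2B^*/2\big)=O(1).
\end{equation}

\paragraph{Contiguity.} Put $\tilde{\mathcal L}=\E_{w,\tau}[\one_{\mathcal A}\mathcal L_{w,\tau}]$. By \eqref{eq:good} and \eqref{eq:integrable},
\[
\E_\Q\tilde{\mathcal L}^2\le\E[\one_{\mathcal A}\Pi]\le\E[\one_{\mathcal A}\Lambda^*_\rho(\bw)]=O(1).
\]
Every event $\mathcal E$ determined by the corpus then satisfies $\P(\mathcal E)\le\P(\mathcal A^c)+\E_\Q[\tilde{\mathcal L}\one_{\mathcal E}]\le o(1)+O(\sqrt{\Q(\mathcal E)})$.

\paragraph{Recovery.} Let $y$ be either $\bw/\sqrt T$ or the unit vector along $A_{1\cdot}-A_{2\cdot}$, and let $y'$ be its independent copy. Then $\|y\|\le1$ and $\E\langle y,y'\rangle^2\to0$. Indeed, this expectation is $B^+/T^2\le\chi/T$ in the first case, and it is $O(1/p)$ in the second by Lemma~\ref{lem:topics}. For any estimator with $\|\wh y\|\le1$,
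\[
\E[\one_{\mathcal A}\langle\wh y,y\rangle^2]\le\E_\Q\big\|\E_{w,\tau}[\one_{\mathcal A}\mathcal L_{w,\tau}\,yy^\top]\big\|_F\le\big(\E[\one_{\mathcal A}\langle y,y'\rangle^2\,\Pi]\big)^{1/2}.
\]
Fix $R>0$ and split the last expectation. By \eqref{eq:good} and \eqref{eq:integrable}, the event $\rho^2B^*>R$ contributes $O(e^{-\delta R/2})$. On its complement, \eqref{eq:crude} gives $\E_{w'}\Pi^2\le\Lambda^+_{2\rho}(\bw)\le e^{2\kappa R}$. By Cauchy--Schwarz, that part contributes at most $e^{\kappa R}(\E\langle y,y'\rangle^2)^{1/2}=o(1)$.

Since $R$ is arbitrary and $\P(\mathcal A)\to1$, we get $\E\langle\wh y,y\rangle^2\to0$. By Lemma~\ref{lem:variance}, $\|y\|^2\ge1/(2\kappa)$ with probability $1-o(1)$, so $\E\cos^2(\wh y,y)\to0$. Passing from documents to tokens does not change cosines, which completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:other}}
In model (i), the counts $D_{ij}$ are independent Poisson variables with means $NM_{ij}$. A direct computation replaces \eqref{eq:kernel} by $\Pi=e^{\rho\langle\bw,\bw'\rangle}$, with the same $\rho$. The same formula holds in model (ii), with $\rho=\theta^2\langle\tau,\tau'\rangle/p$. The proof of part (b) then applies unchanged, using the general case of Proposition~\ref{prop:overlap}.

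For part (a), fix an integer $b\ge2$ with $(1-1/b)\lim B^+\Theta>1$. We split each document into $bN$ conditionally independent pieces, which play the role of tokens.

In model (i), send each word to a uniformly random piece of its document. The counts $D^{(t)}_j$ of piece $t$ are independent Poisson variables with means $M_{i(t)j}/b$. Put $\phi_{tj}=\sqrt{b\omega_j/q_j}\,(D_j^{(t)}-q_j/b)$. Then $V$ is as before, and $\bar\phi_t=w_{i(t)}\mu/\sqrt b$.

In model (ii), for each $i$ draw independent standard Gaussian vectors $g_1,\dots,g_b$, with average $\bar g$. Use the features $p^{-1/4}(X_{i\cdot}/\sqrt b+g_a-\bar g)$, $a\in[b]$. They are independent with covariance $\beta I$, so $\nu=1$. Their mean is $w_i\mu/\sqrt b$, where $\mu\propto\tau$ and $\|\mu\|^2=\sqrt\Theta$.

In both models the value of $B$ for the pieces is some $B'$ with $(b^2-b)B^+\le B'\le b^2B^+$. So Assumption~\ref{as:reg} holds for the pieces, with constant $2\kappa$. The proof of part (a) gives $\lambda^2=(1+o_\P(1))B'\Theta/b^2$ and $\nu=1+o_\P(1)$. Since $\liminf B'\Theta/b^2>1$, the rest of that proof applies. \qed

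\subsection*{Proof of Corollary~\ref{cor}}
Following \citet{padilla}, list the documents in depth-first order along a spanning tree. The tree paths between consecutive documents use each edge at most twice, so $W$ changes at most $2s$ times along the list. List the tokens accordingly, and cut them into consecutive blocks of length $h=\lfloor T/(12\kappa^2s)\rfloor$, leaving fewer than $h$ over. Since $T/s\ge\sqrt{C_1}$, we have $h\ge2$ for large $C_1$.

Let $H$ be constant on pairs of distinct tokens in a common block, and zero elsewhere. Take $\omega_j=\beta$. Then Assumption~\ref{as:features} holds, $\nu\le\kappa^2$, and $\alpha\asymp s^{-1/2}\ge\beta$. The matrices $H\bar\Phi$ and $\alpha\bar\Phi$ agree outside at most $(2s+1)h\le T/(4\kappa^2)$ rows. Hence
\[
\|\Psi-\alpha\bar\Phi^\top\bar\Phi\|\le\frac T{4\kappa^2}\cdot2\alpha\kappa\beta=\frac{T\alpha\beta}{2\kappa},
\qquad\text{while}\qquad \alpha\|\bar\Phi\|^2\ge\frac{T\alpha\beta}\kappa .
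\]
Thus $\lambda\ge T\alpha\beta/(2\kappa)\gtrsim T/\sqrt{sp}\ge\sqrt{C_1}$. For large $C_1$, Theorem~\ref{thm:alg} applies with $\varepsilon=1$ and constant $2\kappa$.

For the converse, use two of the topics, with $\theta=1$ and the path prior with $r=1-s/n$. The labels switch with probability $s/(2n)$ at each step, so $(W,A)$ lies in the class with probability $1-o(1)$, and $u\propto\bw$. As in \eqref{eq:path}, $B=(1+o(1))(nN)^2/s$, so $\SNR\le1/2+o(1)$. Apply Theorem~\ref{thm:main}(b) along any subsequence on which $\SNR$ converges. \qed

\section{Auxiliary Lemmas}

For a ferromagnetic Ising model on a finite graph, write $\langle\cdot\rangle_g$ for expectation after tilting by $\exp(\sum_kg_k\sigma_k)$. The FKG inequality \citep{fkg} states that, for every real field $g$, any two nondecreasing functions of $\sigma$ have nonnegative covariance.

\begin{lemma}[Theorem 1.1 of \citealp{dss}]\label{lem:dss}
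For every real field $g$, every field $h\ge0$ and every vertex $o$,
\[
\langle\sigma_o\rangle_{g+h}-\langle\sigma_o\rangle_{g-h}\le\langle\sigma_o\rangle_h-\langle\sigma_o\rangle_{-h}.
\]
In particular, for all vertices $o,k$ and all $a\ge0$,
\begin{equation}\label{eq:dss}
0\le\langle\sigma_o\rangle_{g+ae_k}-\langle\sigma_o\rangle_{g-ae_k}\le2\tanh(a)\,\langle\sigma_o\sigma_k\rangle_0 ,
\end{equation}
and $0\le\Cov_g(\sigma_o,\sigma_k)\le\langle\sigma_o\sigma_k\rangle_0$.
\end{lemma}

\begin{proof}
The first inequality is the cited theorem. For \eqref{eq:dss}, take $h=ae_k$ and note that $\langle\sigma_o\rangle_{\pm ae_k}=\pm\tanh(a)\langle\sigma_o\sigma_k\rangle_0$. The lower bound follows from FKG. Dividing by $2a$ and letting $a\to0$ gives the last claim.
\end{proof}

The next lemma uses a domination argument due to \citet{newman}.

\begin{lemma}\label{lem:variance}
Let Assumption~\ref{as:prior} hold. Suppose that raising any one spin changes $f(\sigma)$, in absolute value, by at most $a$ times the increase of $\sum_t\bw_t$. Then $\Var f\le a^2T\chi$. Consequently, let $(\bC^*,B^*)$ be $(\bC,B^+)$ or $(\bC^\circ,B)$, with $0<T\chi\le\kappa B^*$ and $\chi/T\to0$. Then $\bw^\top\bC^*\bw/B^*\to1$ in probability, and $\|\bw\|^2\ge T/(2\kappa)$ with probability $1-o(1)$.
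\end{lemma}

\begin{proof}
Put $f_0=a\sum_t\bw_t$. Both $f_0+f$ and $f_0-f$ are nondecreasing. By FKG, $\Var f_0-\Var f=\Cov(f_0+f,f_0-f)\ge0$, and $\Var f_0\le a^2T\chi$. The quadratic form has mean $B^*$ and satisfies the hypothesis with $a=2\chi$. Its variance is thus at most $4\kappa^2(B^*)^2\chi/T$. Finally, $\bw^\top\bC^*\bw\le\chi\|\bw\|^2$.
\end{proof}

The last lemma uses the martingale of \citet{serfling}.

\begin{lemma}\label{lem:topics}
Let $\tau,\tau'$ be independent draws from Assumption~\ref{as:topics}, and let $p_{\min}$ be the smallest stratum size. Let $a_j$ be constant on strata, and put $\rho=\sum_ja_j\tau_j\tau_j'$ and $\varsigma=(1+4/p_{\min})\sum_ja_j^2$. Then $\E e^{x\rho}\le e^{x^2\varsigma/2}$ for all real $x$, and $\E e^{x\rho^2/2}\le(1-x\varsigma)^{-1/2}$ for $0\le x<1/\varsigma$.
\end{lemma}

\begin{proof}
Consider a stratum of size $2h$, and fix $\tau$. Reveal $\tau_j'$ one at a time at the $h$ words with $\tau_j=1$, and let $S_k$ be the partial sums. Then $S_k/(2h-k)$ is a martingale. Given the past, its $k$th increment lies in an interval of length $2/(2h-k)$. The overlap on the stratum is $2S_h$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy
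\[
4h^2\sum_{i=h}^{2h-1}i^{-2}\le2h+4 .
\]
The strata are independent, which gives the first claim. For the second, write $e^{x\rho^2/2}=\E_ge^{\sqrt x\,g\rho}$ with $g$ standard Gaussian.
\end{proof}

\end{document}
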